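# Symmetry is the only obstacle: Universality of SGD on fully connected networks with Gaussian initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) can emulate every efficient learning algorithm if the architecture and the initial weights are designed for the purpose. For fully connected networks with Gaussian initialization this fails, because training is equivariant under rotations of the input. It has been open whether such networks suffer from any further computational limitation. In this paper, we show that no further limitation holds for all activation functions. We construct a single activation, equal to ReLU outside an arbitrarily small interval, for which plain SGD on polynomial-size networks matches every efficient learner that sees its inputs through their inner products. This holds for all distributions with Boolean inputs and labels, and tolerates adversarial errors of inverse-polynomial size in every update. For uniform inputs and problem classes closed under permuting and negating variables, SGD matches every efficient learner. The proof shows how SGD can assemble a prescribed circuit from a random initialization, with errors that grow only polynomially in the depth.

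## 1 Introduction

What can neural networks learn in polynomial time? Abbe and Sandon (2020) showed that SGD can learn everything that any efficient algorithm can learn. Their networks, like those of Abbe et al. (2021), contain the learning algorithm in their wiring and their initial weights. Commonly used networks have regular wiring and random weights, and this has a price. A fully connected network with Gaussian initialization cannot distinguish a data set from a rotated copy, which yields statistical and computational lower bounds (Ng, 2004; Li et al., 2021; Abbe and Boix-Adserà, 2022). The argument applies to every depth, activation function and choice of variances.

Abbe and Boix-Adserà (2022) ask whether computational lower bounds can be proved beyond those implied by equivariance. There are reasons to expect them. The neurons of a layer are exchangeable, no circuit is present at initialization, and each step changes a weight matrix by a rank-one term multiplied by a residual that depends on an unknown label.

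In this paper, we answer the question negatively for SGD, at the level of generality at which the equivariance argument holds. For one fixed modification of ReLU near its kink, SGD on fully connected networks is universal among efficient equivariant learners. All parameters start as independent centered Gaussians, and all layers are trained on i.i.d. examples with the square loss and step size one. Any stronger lower bound must therefore restrict the activation or the hyperparameters. We do not settle the question for ReLU itself.

The main technical difficulty is stability. SGD has to build a circuit of polynomial depth, and each layer is built by gradients that pass through the layers built before it. In a direct construction, the error doubles with every layer. We introduce a two-step rule by which a neuron first measures the incoming gradient and then compensates for it. As a result, polynomial width and logarithmically many bits per weight suffice.

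## 2 Setup and prerequisites

**Networks.** Inputs are $x\in\{\pm1\}^d$ and labels are $y\in\{\pm1\}$. A fully connected network with $L$ hidden layers of width $m$ and activation $\sigma$ computes
$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(z^\ell),\qquad f_\theta(x)=a\cdot h^L .$$
In a *Gaussian initialization* $\theta_1$, all parameters are independent centered Gaussians, with one standard deviation for each of the arrays $W^\ell$, $b^\ell$ and $a$.

**Training.** Given examples $(x_t,y_t)_{t\le T}$, *SGD with tolerance $\tau$* is the recursion
$$\theta_{t+1}=\theta_t-\nabla_\theta\tfrac12\big(f_{\theta_t}(x_t)-y_t\big)^2+\xi_t,\qquad \|\xi_t\|_\infty\le\tau. \tag{1}$$
Our guarantees hold for all choices of the errors $\xi_t$, including adaptive ones. They cover exact SGD and rounding of the weights. We write $\hat f=f_{\theta_{T+1}}$. The *hyperparameters* are $L,m,T,\tau$ and the standard deviations. We call them polynomial if they and their inverses are polynomially bounded.

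**Equivariant learners.** An *efficient Gram learner* $\mathcal A$ is a randomized algorithm that receives $d$, labels $y_1,\dots,y_n$ and the inner products among $x_1,\dots,x_n,x$, and predicts a label for $x$ in time $\mathrm{poly}(d,n)$. Its risk $R_P(\mathcal A,n)$ is its error probability when all examples are drawn independently from $P$. The following known observation explains why this is the right benchmark (Ng, 2004; Li et al., 2021).

**Proposition 1 (SGD only sees inner products).** *For any activation and any Gaussian initialization, the law of $\hat f(x)$ under exact SGD depends only on the labels and the inner products among $x_1,\dots,x_T,x$.*

*Proof.* Two tuples with the same inner products differ by an orthogonal map $O$. Replacing $W^1$ by $W^1O^\top$ preserves the initial law and maps one trajectory to the other. ∎

A rotated copy of the data can be computed to high accuracy from the inner products. Hence a Gram learner can simulate the training whenever the training itself can be carried out efficiently and stably.

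## 3 Related work

**Universality of gradient methods.** Abbe and Sandon (2020) emulate efficient learners by SGD, even under inverse-polynomial noise. Abbe et al. (2021) determine how this power depends on batch size and gradient precision. Both design the graph and the initial weights. From these works we take the idea of recording examples in the weights and running the learner in the forward pass. In our setting, SGD must also create the memory, the circuit and the path along which gradients travel.

**Lower bounds.** Warmuth et al. (2014) study the relation between rotation invariance and access through inner products. Abbe and Boix-Adserà (2022) characterize weak learning by noisy population gradient descent on fully connected networks. For SGD they prove a conditional hardness result, without a matching positive result. Parities are a standard hard case for gradient methods (Shalev-Shwartz et al., 2017). Lower bounds for fixed parities concern noisy gradient descent on particular ReLU networks (Abbe et al., 2025; Shoshani and Shamir, 2025), and are compatible with our results.

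**Designed activations.** Special activations make networks of fixed size universal approximators (Maiorov and Pinkus, 1999; Yarotsky, 2021). Those results concern representation with unbounded precision. Adding a uniformly small oscillating term to a standard activation is a device of Sontag (1992), who obtains infinite VC dimension, and of Haas et al. (2023), who use it to obtain benign overfitting in the kernel regime. Our activation has this additive form, but operates outside the kernel regime.

## 4 Emulation of circuits from a random initialization

A *Gram circuit of size $s$* is a Boolean circuit for $n\le s$ examples and one test point. It has at most $s$ nodes, and AND, OR and NOT gates of fan-in at most two. Each input node is an arbitrary Boolean function of one label, of one inner product $x_i\cdot x_j$ with $i<j$, or of one inner product $x_i\cdot x$. Inner products are integers in $[-s,s]$. We read the output as an element of $\{\pm1\}$.

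**Theorem 2 (SGD assembles any Gram circuit).** *There is an absolute constant $c$ with the following property. Let $\mathcal C$ be a Gram circuit of size $s\ge2$, let $\delta\in(0,1)$, and let $\varepsilon\le(\delta/s)^c$ with $1/\varepsilon\in\mathbb N$. Then there exist*

- *hyperparameters with $L=O(s)$, $m=O(s\varepsilon^{-3})$, $T=T_0+2n$ for some $T_0=O(s)$, $\tau=\varepsilon^{40}$, and standard deviations in $[\varepsilon^{40},\varepsilon^{-6}]$,*
- *a smooth function $\omega$ supported in $I_\varepsilon=\{\varepsilon^{23}\le|z|\le4\varepsilon\}$, with $|\omega|\le6\varepsilon$ and $|\omega'|,|\omega''|\le\varepsilon^{-c}$,*

*such that the following holds for every activation that equals $\mathrm{ReLU}+\omega$ on $I_\varepsilon$ and $\mathrm{ReLU}$ on $\{|z|\ge1\}$. For every $d\le s$, every data sequence and every test point $x$, with probability at least $1-\delta$ over the initialization, all trajectories of (1) satisfy*
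$$\Big|\hat f(x)-y_1\,\mathcal C\big((x_{T_0+2i-1},\;y_1y_{T_0+2i-1})_{i\le n};\,x\big)\Big|\le\delta .$$

Thus the network spends $T_0$ steps building the circuit and then records every second example. The factor $y_1$ reflects a second unavoidable symmetry: negating all labels and $a$ negates $\hat f$.

**Proof idea.** The random biases divide each layer into types of nearly equal size. On many small intervals, which we call windows, we prescribe the value and the slope of $\sigma$ independently. If a neuron receives a known gradient from above, the slope determines how far it moves and hence which window it visits next. It can therefore execute a program. One layer activates its types in turn, while the layer above chooses slopes that write the desired connections.

It remains to deliver a known gradient to every layer. The top layer makes the output so large that the label is negligible in the residual, except in the steps where a label is recorded. Relay neurons pass the gradient downwards. At first contact, a relay moves to a small pre-activation $u$ that measures the incoming gradient. The activation there is logarithmic, so its slope $1/u$ cancels the size of that gradient in the next, much larger move. This keeps the accumulated error polynomial in $L$. Appendix A contains the complete proof. ∎

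**Remark 3 (No loss in sample size).** The data sequence is arbitrary, so we may cycle through a data set of odd size $n$. Every example is then recorded once, in a known order. A Gram circuit that commutes with negating the labels is thus reproduced without additional examples.

**Remark 4 (Precision).** The activation is specified by $\mathrm{poly}(s)$ windows, and all weights stay polynomially bounded. A neuron reads only $O(\log s)$ bits from its pre-activation, and weights may be rounded to $O(\log(1/\varepsilon))$ bits. The training set and the computation are distributed over the network.

## 5 Universality with a single activation function

### 5.1 Matching all equivariant learners

Theorem 2 only constrains the activation on one range of scales. We can therefore place different circuits at different scales of the same function.

**Theorem 5 (Universality among equivariant learners).** *For every $\rho>0$ there is a continuous activation $\sigma_*$ with the following properties.*

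1. *It equals ReLU outside $[-\rho,\rho]$, and $\|\sigma_*-\mathrm{ReLU}\|_\infty\le\rho$. It is smooth away from $0$, and its first two derivatives are bounded by a polynomial in $1/|z|$.*
2. *For every efficient Gram learner $\mathcal A$ and all $d,n,\delta$, there are hyperparameters, polynomial in $d$, $n$ and $1/\delta$, such that for every distribution $P$ on $\{\pm1\}^d\times\{\pm1\}$, SGD on i.i.d. examples from $P$ satisfies*
$$\Pr\big(\operatorname{sign}\hat f(x)\ne y\big)\le R_P(\mathcal A,n)+\delta .$$

**Proof idea.** At each scale we place a circuit that runs all short programs and selects one by validation. The variances determine which scale is used. See Appendix B. ∎

### 5.2 Matching all learners on symmetric problems

Most classes studied in learning theory do not depend on the names or the signs of the variables. Under uniform inputs, equivariance then costs only a polynomial overhead.

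**Corollary 6 (Full universality on symmetric classes).** *Let $\mathcal P_d$ be a set of distributions with uniform marginal on $\{\pm1\}^d$, closed under permuting and negating input coordinates. Suppose that some polynomial-time learner has risk at most $r$ on every $P\in\mathcal P_d$ from $n$ examples. Then SGD with activation $\sigma_*$ and hyperparameters polynomial in $d,n,1/\delta$ has risk at most $r+\delta$ on every $P\in\mathcal P_d$.*

The proof in Appendix C recovers the coordinate axes from inner products. Applied to Gaussian elimination, the corollary shows that fully connected networks with Gaussian initialization can learn every parity, including the full parity, in polynomial time.

The corollary also gives a barrier to lower bounds. Consider a symmetric class of polynomial-size circuits, such as DNF formulas. If $\mathrm P=\mathrm{NP}$, it is efficiently learnable by finding a small consistent circuit. A superpolynomial lower bound for SGD on this class, valid for all hyperparameters and all activations uniformly close to ReLU, would therefore prove $\mathrm P\ne\mathrm{NP}$.

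## 6 Conclusion

Full connectivity and Gaussian initialization force SGD to be equivariant. Up to polynomial factors, they impose no other restriction on the risk it can achieve on Boolean data. A single activation function suffices to match all efficient Gram learners, at inverse-polynomial precision.

**Future work.** Our construction is not a practical method. Its polynomials have high degree, its variances differ between layers, and all hidden layers after the first operate inside the interval where ReLU is modified. It remains open whether limitations beyond equivariance hold for single-example SGD with exact ReLU at arbitrary depth, or under the usual variance scalings.

## A Proof of Theorem 2

### A.1 Parameters and rescaling

Number the nodes of $\mathcal C$ by $1,\dots,K-1$. With a large absolute integer $C_0$, put
$$L=K+3,\qquad T_0=L+K,\qquad T=T_0+2n,$$
$$J=23KT,\qquad U=10J,\qquad F=3J,\qquad E=2KF,\qquad B=C_0U^2(Es)^3 .$$
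All these numbers are $s^{O(1)}$. The notation $\tilde O(\cdot)$ hides a factor $s^{O(1)}$ that does not depend on $\varepsilon$, the data, the layer or the step. We take $c$ so large that every $\tilde O(\varepsilon)$ below is at most $\delta/(100U)$.

Let $N=\varepsilon^{-3}$ and $m=KN$. The standard deviations are as follows.

| $b^1$ | $W^1$ | $b^2$ | $b^3,\dots,b^{L-1}$ | $b^L$ | $W^2,\dots,W^L,a$ |
|---|---|---|---|---|---|
| $\varepsilon^{-6}$ | $\varepsilon^{-6}\sqrt{E/B}$ | $\varepsilon^{18}$ | $\varepsilon^{12}$ | $\varepsilon^{6}$ | $\varepsilon^{40}$ |

Put $\Gamma_2=K\varepsilon^{-14}/2$ and $\Gamma_\ell=1$ for $\ell\ge3$. For $\ell\ge2$ define
$$u^\ell=z^\ell/\varepsilon,\qquad v^\ell=h^\ell/\varepsilon,\qquad \beta^\ell=b^\ell/\varepsilon,\qquad w^\ell=N\sqrt{\Gamma_\ell}\,W^\ell .$$
Also let $v^1=h^1/(\varepsilon\sqrt{\Gamma_2})$, $A=N\varepsilon a$, $\varphi(u)=\sigma(\varepsilon u)/\varepsilon$ and $\langle p,q\rangle=N^{-1}\sum_{j\le m}p_jq_j$. For a neuron $j$ in layer $\ell\ge2$, the forward pass becomes
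$$u_j=\langle w_{j\cdot},v^{\ell-1}\rangle+\beta_j,\qquad v_j=\varphi(u_j),\qquad f=\langle A,v^L\rangle .$$
With the residual $r=f-y_t$, the backward pass becomes
$$g_j=\begin{cases}-rA_j,&\ell=L,\\ \langle w^{\ell+1}_{\cdot j},D^{\ell+1}\rangle,&\ell<L,\end{cases}\qquad\qquad D_j=\Gamma_\ell\,\varphi'(u_j)\,g_j .$$
Apart from $\xi_t$, the update (1) is
$$\Delta w_{ji}=D_jv_i^{\ell-1},\qquad \Delta\beta_j=\varepsilon D_j/\Gamma_\ell,\qquad \Delta A_j=-rv^L_j/\varepsilon. \tag{2}$$
We regard the final evaluation as the forward pass of step $T+1$, with $x_{T+1}=x$.

### A.2 The programs

**Roles.** We call layer 2 the *memory layer*, layers $3,\dots,L-1$ the *logic layers*, and layer $L$ the *top layer*. Their neurons have types $0,\dots,K-1$.

- Type 0 is *constant* in the memory layer and a *relay* in all higher layers.
- In the memory and logic layers, type $k\ge1$ is the *cell* for node $k$.
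- In the top layer, type 1 is the *readout cell* and the types $k\ge2$ are *silent*.

The *starting output* $\bar v$ is $1$ for constants, relays and the readout cell. It is $\varepsilon$ for the other cells and $0$ for silent neurons.

**Time.** Put $t_\ell=L+2-\ell$. The *age* of layer $\ell$ at step $t$ is $t-t_\ell$, so each layer is one step younger than the layer above. For $i\le n$, *round $i$* consists of the *label step* $T_0+2i-1$ and the step after it. In label steps put $e_t=-\varepsilon$ and $\chi_t=y_1y_t$. Otherwise put $e_t=\chi_t=1$.

The *nominal gradient* of a relay or cell of nonnegative age is
$$\bar g=\begin{cases}-2\varepsilon^{-2},&\ell=L,\ t=2,\\ 2\varepsilon^{-3}e_t,&\ell=L,\ t\ge3,\\ \bar v\,\varepsilon^2e_t,&\ell<L.\end{cases}$$
We will show that $g_j=\chi_t\bar g\,(1+\tilde O(\varepsilon))$.

**Cells.** At each step of nonnegative age, a cell *requests* an integer $p_t$ and *moves* by $\chi_tp_t$. A *halted* cell requests $0$ forever. A memory or logic cell also shows a *bit*. At ages $\le0$ the bit is $0$. At positive ages the cell's intended output is $U^{-1/2}$ times its bit.

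All logic layers use the same programs, so there are $2K-1$ cell programs, numbered $\pi=1,\dots,2K-1$. Each has a wiring vector $M\in\{0,1\}^{K-1}$. For the logic cell of a gate, $M$ marks its predecessors. For the logic cell of an input node, it marks that node. For the readout cell, it marks the output node. For memory cells, $M=0$. The *count* of a cell is $\sum_iM_i\,\mathrm{bit}_i$, with bits taken from the layer below.

*Assembly.* Every cell requests $\pi F$ at age 0, requests $10$ at age 1, and requests $10+JM_i$ at age $i+1$ for $1\le i\le K-1$. During ages $1,\dots,K$, the cell for node $k$ shows bit 1 exactly at age $k$.

*Logic cells.* They are halted from age $K+1$ on. They then show the value of their node as determined by their count, where input nodes copy the count.

*Default behavior.* After age $K$, the readout cell requests $10$ up to step $T_0$. In each round, a cell that has not halted requests $1$ in the label step $t$ and $10-\chi_t$ in the next step, unless stated otherwise.

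*Memory cells.* After assembly they show bit 0 until they halt.

- The cell for a gate halts after assembly and keeps bit 0.
- The cell for an input node that depends on label $i$, or on the inner product of example $i$ with the test point, requests $B+1$ in the label step $t^*$ of round $i$ and halts. At each later step $t$, it shows the node's function of $\chi_{t^*}$ or of $x_{t^*}\cdot x_t$, respectively.
- The cell for an input node that depends on examples $i<j$ requests $B+1$ in the label step $t^*$ of round $i$ and continues. In the label step $t$ of round $j$, it requests $2+\mathsf b$, where $\mathsf b$ is the node's function of $x_{t^*}\cdot x_t$. It then halts and shows $\mathsf b$.

*Readout cell.* At steps $3,\dots,T$, its intended output is $0$ in label steps and $-\varepsilon/2$ otherwise. At step $T+1$ it is halted, with intended output $-(2\,\mathrm{count}-1)\varepsilon^2/2$.

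**Positions.** The *address* $\mathsf a(t)$ of a cell is the sum of its moves before step $t$, omitting the summand $\chi_{t^*}B$ if present. In layers $\ell\ge3$, its *position* is
$$\mathsf P(t)=\sum_{t'<t}\chi_{t'}p_{t'}\Big(1+\frac1U\sum_i\mathrm{bit}_i(t')\,\mathrm{bit}_i(t)\Big), \tag{3}$$
with bits from the layer below. In the memory layer, its position is $\mathsf a(t)$ until it has requested $B+1$, and afterwards
$$\mathsf P(t)=\mathsf a(t)+\chi_{t^*}\big(B+E\,x_{t^*}\cdot x_t\big). \tag{4}$$

**Lemma A.1 (Positions determine behavior).** *At positive ages, all positions lie in $U^{-1}\mathbb Z$ and satisfy $1\le|\mathsf P|\le2B$. The intended output and the ratio $p_t/(\Gamma_\ell\bar g)$ are functions of $\mathsf P$ alone. These functions are common to all cells, steps and data.*

*Proof.* The addresses of program $\pi$ lie in $[\pi F,(\pi+1)F)\subset(0,E)$, because $10T+2J+3<F$. Except directly after label steps, the addresses of a running cell form a fixed increasing sequence with gaps of at least $10$. A label step changes the address by $\pm1$, $\pm2$ or $\pm3$. Hence the address determines the program, whether the cell has halted, and the current step if it has not (for logic cells, the current age). It also determines the preceding sign $\chi$ and the recorded bit $\mathsf b$ whenever they are needed. A running logic cell always has $\bar g=\varepsilon^3$.

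In (3), the move at age $i+1$ occurs when only node $i$ shows bit 1 in the layer below. At ages 0 and 1, all bits below are zero. Thus $\mathsf P=\mathsf a$ during assembly, and afterwards
$$\mathsf P=\mathsf a+(J\cdot\mathrm{count}+\mathsf j)/U,\qquad \mathsf j\in\mathbb Z,\quad|\mathsf j|\le11KT<J/2 .$$
Since the count is at most 2, we have $|\mathsf P-\mathsf a|\le1/4$. So $\mathsf P$ determines the address and the count.

A position of the form (4) is recognized by $|\mathsf P|>E+1$, and its sign is $\chi_{t^*}$. Dividing $\mathsf P-\chi_{t^*}B$ by $E$ with remainder gives $x_{t^*}\cdot x_t$ and the address. The programs use no other information. ∎

### A.3 The activation

**Starting windows.** The rescaled biases have standard deviation $\varsigma=\varepsilon^{17},\varepsilon^{11},\varepsilon^5$ in the memory, logic and top layers, respectively. For each $\varsigma$, split $\mathbb R$ into $K$ intervals of equal $\mathcal N(0,\varsigma^2)$-measure, one for each type. Remove the points with $|u|>\varsigma/\varepsilon$, and those at distance less than $\varsigma\varepsilon^4$ from $0$ or from a splitting point. What remains of an interval is the *starting window* of that type. The windows for the three values of $\varsigma$ are disjoint and lie in $\{\varepsilon^{21}\le|u|\le\varepsilon^4\}$.

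We prescribe $\varphi$ as follows.

| Neuron | Age | Window | $\varphi(u)$ |
|---|---|---|---|
| constant or silent | all | starting | $\bar v$ |
| logic relay | $\le0$ | starting | $1+u$ |
| logic relay | $1$ | $[\varepsilon^2/2,\,2\varepsilon^2]$ | $1+\log(u/\varepsilon^2)$ |
| logic relay | $\ge2$ | $[3/4,\,5/4]$ | $u$ |
| top relay | $\le0$ | starting | $1-\varepsilon^2u$ |
| top relay | $\ge1$ | $[7/4,\,9/4]$ | $\varepsilon^5(u-2)/4$ |
| cell | $\le0$ | starting | $\bar v+\frac{\varepsilon^3\pi F}{\Gamma_\ell\bar g}\,u$, with $\bar g$ taken at age 0 |
| cell | $\ge1$ | $\varepsilon^3[\mathsf P-\frac1{4U},\,\mathsf P+\frac1{4U}]$ | intended output $+\,\frac{\varepsilon^3p_t}{\Gamma_\ell\bar g}(u-\varepsilon^3\mathsf P)$ |

The last row is well defined by Lemma A.1. There are $s^{O(1)}$ windows, at mutual distance at least $\varepsilon^{21}$. Each formula is bounded by 2 on the $\varepsilon^{22}$-neighborhood of its window.

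For each window, multiply $\varepsilon\varphi(z/\varepsilon)-\mathrm{ReLU}(z)$ by a smooth cutoff that equals one when $z/\varepsilon$ is in the window and vanishes outside this neighborhood. The sum of these functions is $\omega$. It has the support and the bounds stated in the theorem.

### A.4 SGD follows the programs

**Step 1: A good initialization.** With probability $1-\tilde O(\varepsilon)$, the following hold at initialization.

(a) Every rescaled bias in layers $\ell\ge2$ lies in a starting window of its layer, at distance at least $\varepsilon^{21}$ from its complement. This defines the neuron's type. Each type has $N(1+O(\varepsilon))$ neurons in each layer.

(b) In absolute value, the entries of $W^2,\dots,W^L,a$ are at most $\varepsilon^{39}$, and those of $W^1,b^1$ are at most $\varepsilon^{-7}$.

(c) All first-layer pre-activations on $x_1,\dots,x_{T+1}$ have absolute value at least $1/\varepsilon$.

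(d) For all $t,t'\le T+1$,
$$\langle v^1(x_t),v^1(x_{t'})\rangle=1+\tfrac EB\,x_t\cdot x_{t'}+O\big((Es/B)^{3/2}\big)+\tilde O(\varepsilon). \tag{5}$$

Indeed, each of the at most $LK\varepsilon^{-3}$ biases violates the first part of (a) with probability $O(K\varepsilon^4)$. The type counts follow from Chebyshev's inequality, and (b) follows from Gaussian tails. Each pre-activation violates (c) with probability at most $\varepsilon^5$.

The left side of (5) is an average of $m$ independent copies of $2(G+X)_+(G+X')_+$. Here $G$ is standard normal and independent of the centered Gaussian pair $(X,X')$, whose variances are $Ed/B$ and whose covariance is $(E/B)\,x_t\cdot x_{t'}$. Let $H=\max(|X|,|X'|)$. The random variable differs from $2\cdot\mathbf 1_{G>0}(G+X)(G+X')$ only when $|G|\le H$, and then by $O(H^2)$. Its mean is therefore $1+\mathbb E XX'+O(\mathbb E H^3)$. Chebyshev's inequality gives (d).

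The rest of the proof is deterministic. By (b) and the choice of $\tau$, the initial value and the accumulated errors $\xi_t$ contribute at most $\varepsilon^{28}$ to each entry of $w^\ell$ and $A$. The errors contribute at most $\varepsilon^{28}$ to each $\beta_j$.

**Step 2: The induction.** Order the computations by step, with the forward pass from bottom to top followed by the backward pass from top to bottom. We assume the following for all quantities computed so far, and prove it for the next one.

- **(H1)** First-layer pre-activations are within $1/(2\varepsilon)$ of their initial values on the same input. All other pre-activations lie in the window assigned by the table.
- **(H2)** Relays and cells of nonnegative age have $g_j/(\chi_t\bar g)\in[1/2,2]$.
- **(H3)** Neurons of negative age have $|D_j|\le\varepsilon^{27}$.

The error terms below are derived from these coarse bounds, so their constants do not grow during the induction.

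The hypotheses give $|v_j|\le2$ for $\ell\ge2$, and $D_j=\tilde O(\varepsilon^3)$ for cells. A logic relay has $D_j\in[\varepsilon^2/2,2\varepsilon^2]$ at age 0 and $D_j\in[1/4,4]$ at age 1. A top relay has $D_j\in[1,4]$ at age 0. At all other times, relays have $|D_j|\le2\varepsilon^2$.

Multiplying slopes by window sizes bounds the output errors. At ages $\le0$, outputs equal $\bar v(1+\tilde O(\varepsilon))$. At positive ages, memory and logic cells differ from their intended outputs by $\tilde O(\varepsilon^2)$, and the readout cell differs by $\tilde O(\varepsilon^8)$.

**Step 3: The first layer and the waiting neurons.** By (c) and (H1), the first layer uses only the ReLU part of $\sigma$. Its rescaled outputs change by $O(\varepsilon^5)$, so (5) remains valid and $|v_i^1|\le2\sqrt N$. Thus $|w^2_{ji}|=\tilde O(\varepsilon^3\sqrt N)$. The derivative of the loss with respect to a first-layer pre-activation is at most
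$$\frac{K\max|w^2_{ji}|\,\max|D^2_j|}{N\varepsilon\,\Gamma_2^{3/2}}\le1 .$$
These pre-activations therefore move by at most $2T(d+1)\le1/(2\varepsilon)$.

For $\ell\ge2$, summing (2) gives
$$u_j(t)=\beta_j(1)+\sum_{t'<t}D_j(t')\Big(\langle v^{\ell-1}(t'),v^{\ell-1}(t)\rangle+\frac{\varepsilon}{\Gamma_\ell}\Big)+\tilde O(\varepsilon^{28}). \tag{6}$$

We next verify (H3), using $\Gamma_\ell\varphi'=\tilde O(1)$ on starting windows. At step 1, the top layer has $D_j=\tilde O(\varepsilon^{28})$. Its incoming weights at steps 1 and 2 are therefore $\tilde O(\varepsilon^{28})$, and so is $D_j$ in layer $L-1$ at those steps. If a layer $\ell\le L-2$ has negative age, the layer above is a logic layer of age at most 0. That layer has weights $\tilde O(\varepsilon^{27})$ and $|D_j|\le2\varepsilon^2$, so layer $\ell$ has $D_j=\tilde O(\varepsilon^{29})$. This proves (H3).

By (6), a neuron of age at most 0 has $u_j=\beta_j(1)+\tilde O(\varepsilon^{27})$ and stays in its starting window. The same holds at all times for constant and silent neurons, which have $D_j=0$.

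**Step 4: The output weights.** Consider $A_j$ for top relays and readout neurons. At step 1, $f=\tilde O(\varepsilon^{28})$, so $A_j(2)=y_1\varepsilon^{-1}(1+\tilde O(\varepsilon))$. At step 2, both types still output approximately one. Hence $r=2y_1\varepsilon^{-1}(1+\tilde O(\varepsilon))$, which gives
$$g_j(2)=-2\varepsilon^{-2}(1+\tilde O(\varepsilon)),\qquad A_j(3)=-2y_1\varepsilon^{-2}(1+\tilde O(\varepsilon)).$$
For $t\ge3$, all top outputs are at most $\varepsilon$ in absolute value. As long as $|A_j|\le3\varepsilon^{-2}$, we have $r=O(1/\varepsilon)$ and $\Delta A_j=O(1/\varepsilon)$. Consequently,
$$A_j(t)=-2y_1\varepsilon^{-2}(1+\tilde O(\varepsilon))\qquad(t\ge3). \tag{7}$$
The top relays contribute $O(\varepsilon^3)$ to $f$. The readout program thus gives $r=-y_t+\tilde O(\varepsilon^3)$ in label steps, and $r=y_1\varepsilon^{-1}(1+\tilde O(\varepsilon))$ otherwise. In both cases, $g_j=\chi_t\bar g(1+\tilde O(\varepsilon))$ in the top layer.

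**Step 5: Gradients through the relays.** For a logic relay $j$ in layer $\ell$, let $\alpha_j(t)=D_j(t_\ell)$ at age 1 and $\alpha_j(t)=D_j(t_\ell+1)$ at later ages. For a top relay of positive age, let $\alpha_j(t)=D_j(2)$. In each case, $\alpha_j$ is the dominant update so far, and it occurred while the layer below had its starting outputs. The other updates contribute $\tilde O(\varepsilon^2)\alpha_j$ to each weight. Since $\bar v_i\ge\varepsilon$ in the layer below,
$$w_{ji}(t)=\alpha_j(t)\,\bar v_i\,(1+\tilde O(\varepsilon)). \tag{8}$$
Define
$$G_{\ell-1}(t)=\frac1N\sum_{\text{relays }j\text{ in layer }\ell}\alpha_j(t)D_j(t).$$
By Step 2, all summands have the same sign and $|G_{\ell-1}(t)|=\Omega(\varepsilon^2|e_t|)=\Omega(\varepsilon^3)$. The cells of layer $\ell$ contribute only $\tilde O(\varepsilon^6)$ to a gradient in layer $\ell-1$. Thus every neuron $i$ of that layer satisfies
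$$g_i(t)=\bar v_i\,G_{\ell-1}(t)\,(1+\tilde O(\varepsilon)). \tag{9}$$
Step 4 gives $G_{L-1}(t)=\varepsilon^2\chi_te_t(1+\tilde O(\varepsilon))$.

Now let $\ell$ be a logic layer. At age 1, the layer below still has its starting outputs, so $u_j=\alpha_j(1+\tilde O(\varepsilon))$ for each relay. Since $\varphi'(u_j)=1/u_j$, we have $\alpha_jD_j=g_j(1+\tilde O(\varepsilon))$ and $D_j=\lambda_\ell(1+\tilde O(\varepsilon))$, where
$$\lambda_\ell=G_\ell(t_\ell+1)/G_\ell(t_\ell).$$
At later ages, $D_j=g_j$. Therefore,
$$\frac{G_{\ell-1}(t)}{G_\ell(t)}=\begin{cases}1+\tilde O(\varepsilon),&t=t_\ell+1,\\ \lambda_\ell(1+\tilde O(\varepsilon)),&t\ge t_\ell+2.\end{cases} \tag{10}$$

Fix one number $\eta=\tilde O(\varepsilon)$ that bounds the logarithms of the error factors in (10) and in the estimate for $G_{L-1}$. Then $|\log\lambda_{L-1}|\le2\eta$. For $3\le\ell\le L-2$, multiply (10) over the higher layers. Up to factors in $[e^{-L\eta},e^{L\eta}]$, we obtain
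$$G_\ell(t_\ell+1)=\varepsilon^2\prod_{k=\ell+1}^{L-1}\lambda_k,\qquad G_\ell(t_\ell)=\varepsilon^2\prod_{k=\ell+2}^{L-1}\lambda_k .$$
All but one of the $\lambda_k$ cancel in the quotient, so
$$|\log\lambda_\ell-\log\lambda_{\ell+1}|\le2L\eta,\qquad\text{and hence}\qquad|\log\lambda_\ell|\le2L^2\eta. \tag{11}$$
Multiplying (10) once more gives $G_\ell(t)=\varepsilon^2\chi_te_t\exp(O(L^3\eta))$ at all nonnegative ages. Together with (9) and Step 4, this proves
$$g_j=\chi_t\bar g\,(1+\tilde O(\varepsilon)) \tag{12}$$
for all relays and cells, and in particular (H2).

**Step 6: Pre-activations of the relays.** At age 1, a logic relay has $u_j=\varepsilon^2(1+\tilde O(\varepsilon))$ by (12). It lies in its window and outputs $1+\tilde O(\varepsilon)$. At later ages, (8) gives
$$v_j=u_j=\lambda_\ell V_{\ell-1}+\tilde O(\varepsilon),$$
where $V_{\ell-1}$ is the average output of type 0 in the layer below. We apply this relation downwards at most $L$ times, until we reach a constant neuron or a relay of age at most 1. By (11), the result is $u_j=1+\tilde O(\varepsilon)$.

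A top relay of positive age has $\alpha_j=2+\tilde O(\varepsilon)$, and hence $u_j=2+\tilde O(\varepsilon)$. So all relays lie in their windows.

**Step 7: Pre-activations of the cells.** By (12) and the table, a cell of nonnegative age has
$$D_j(t')=\varepsilon^3\chi_{t'}p_{t'}(1+\tilde O(\varepsilon)).$$
For $\ell\ge3$, Steps 2 and 6 give
$$\langle v^{\ell-1}(t'),v^{\ell-1}(t)\rangle=1+\frac1U\sum_i\mathrm{bit}_i(t')\,\mathrm{bit}_i(t)+\tilde O(\varepsilon).$$
Insert this into (6) and compare with (3). Since $|\beta_j(1)|\le\varepsilon^4$, we obtain $u_j(t)=\varepsilon^3(\mathsf P(t)+\tilde O(\varepsilon))$.

For $\ell=2$, we use (5) instead. Apart from the summand $\chi_{t^*}B$, the moves have total absolute size at most $E$. Comparison with (4), or with $\mathsf P=\mathsf a$ before an example is stored, gives
$$\big|\varepsilon^{-3}u_j(t)-\mathsf P(t)\big|\le\frac{E^2s}{B}+O\Big(\frac{(Es)^{3/2}}{\sqrt B}\Big)+\tilde O(\varepsilon)<\frac1{4U}$$
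for sufficiently large $C_0$. Thus all cells lie in their windows. This proves (H1) and closes the induction.

**Step 8: The prediction.** At step $T+1$, the memory cells show the input bits of $\mathcal C$ for the recorded examples, with labels multiplied by $y_1$. After $k$ logic layers, all nodes of depth at most $k$ show their correct values. There are $K$ logic layers, so the count of the readout cell is the output bit. By (7),
$$\hat f(x)=y_1(2\,\mathrm{count}-1)+\tilde O(\varepsilon). \qquad ∎$$

## B Proof of Theorem 5

We combine universal search (Levin, 1973) with the sampling argument of Adleman (1978).

**Step 1: A universal circuit.** Fix a large integer $s$. Consider the first $s$ randomized machines, run for at most $s$ steps on inputs of at most $s$ bits, with default output $+1$. By Hoeffding's inequality and a union bound, there is a list of $O(s^3)$ seeds in $\{0,1\}^s$ that approximates the output probabilities of all these machines, on all these inputs, to within $1/s$.

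Split $2s^3$ examples into $s^2$ training blocks of size $s$ and a validation set of size $s^3$. A *candidate* consists of a machine, numbers $d',n'\le s$, a block, a seed from the list and a sign. To predict at a point, it runs the machine with dimension parameter $d'$ on the first $n'$ examples of the block. It multiplies both their labels and the prediction by its sign.

Let $\mathcal C_s$ predict with a candidate of least validation error. This is a Gram circuit of size $s^{O(1)}$, and it does not depend on $d$.

**Step 2: Its risk.** Suppose that $s$ exceeds $d$, $n$, the index of $\mathcal A$, its input length and its running time. Put $R=R_P(\mathcal A,n)$. For each block, the risk of its best candidate has expectation at most $R+1/s$. By Markov's inequality, that risk is at most $R+2/s$ with probability at least $1/(s+2)$. The blocks are independent, so one of them has such a candidate except with probability $e^{-\Omega(s)}$.

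Except with probability $s^{O(1)}e^{-2s}$, all validation errors are within $1/s$ of the corresponding risks. Hence every rule that selects a minimizer of the validation error has risk at most $R+5/s$, for large $s$.

Multiplying all labels and the final prediction by $y_1$ only permutes the candidates. So the predictor in Theorem 2 is such a rule. Applying that theorem with $\delta=1/s$ and $\varepsilon=s^{-c_1}$, for a large absolute integer $c_1$, gives a network of risk at most $R+6/s$.

**Step 3: Combining the scales.** Choose a large $s_1$, and put $s_{k+1}=s_k^{30}$ and $\varepsilon_k=s_k^{-c_1}$. Let $\omega_k$ be the function obtained for $\mathcal C_{s_k}$. The sets $I_{\varepsilon_k}$ are disjoint, so
$$\sigma_*=\mathrm{ReLU}+\sum_k\omega_k$$
is admissible in Theorem 2 for every $k$. The bounds on $\omega_k$ give property 1 once $s_1$ is large enough.

Given $\mathcal A,d,n,\delta$, choose the first $s_k$ that meets the requirements of Step 2 and exceeds $6/\delta$. It is polynomial in $d,n,1/\delta$, which proves property 2. ∎

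## C Proof of Corollary 6

Recovering a rotated cube is a classical problem (Frieze et al., 1996). In our discrete setting there is a short exact method. We construct a Gram learner that receives $k^2+n$ examples, where $k\ge n$. The sample size determines both $k$ and $n$. The first $k^2$ inputs are auxiliary.

**Step 1: Identifying the diagonal operators.** For a symmetric matrix $Q$, the function $x^\top Qx-\operatorname{tr}Q$ on the cube is a multilinear polynomial of degree at most two. It vanishes identically exactly when $Q$ is diagonal. Otherwise it is nonzero on at least a quarter of the cube.

Consider the space of symmetric $Q$ that satisfy $x_j^\top Qx_j=\operatorname{tr}Q$ for the auxiliary inputs seen so far. Until it consists of the diagonal matrices, each new input reduces its dimension with probability at least $1/4$. Likewise, until the inputs span $\mathbb R^d$, each new input enlarges their span with probability at least $1/2$. If $k^2\ge C(d^2+\log(1/\delta))$ for a large absolute constant $C$, both processes finish with probability at least $1-\delta/2$.

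**Step 2: Recovering coordinates.** Choose a basis among the auxiliary inputs. The inner products give the rational coordinates of every point in this basis, as well as the Euclidean inner product. Rational linear algebra therefore yields a basis of the operator space from Step 1.

These operators are diagonal with rational entries in the standard basis, so their common eigenspaces can be computed in polynomial time. We obtain the projections $\Pi_1,\dots,\Pi_d$ onto the coordinate axes, in some order. The map
$$x\longmapsto(x_1\cdot\Pi_ix)_{i\le d},$$
where $x_1$ is the first auxiliary input, is computable from inner products. It permutes and negates coordinates, and it depends only on the auxiliary inputs.

**Step 3: Learning.** Apply this map to the remaining $n$ examples and to the test point, and run the given learner. Conditionally on the auxiliary inputs, the transformed examples are i.i.d. from a member of $\mathcal P_d$. The resulting efficient Gram learner has risk at most $r+\delta/2$. Theorem 5, applied with $\delta/2$, completes the proof. ∎
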